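# Undecidability of Optimal Cycle Times for Multi-Robot Braids Executed in Parallel Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Braids specify how robots move around one another. Braid controllers execute them in steps, and in each step a robot interacts with at most one neighbor. This paper asks how many steps per repetition are needed when a pattern is repeated indefinitely and any topologically equivalent schedule is allowed. We prove that, in this discrete model, no algorithm answers the question. For every fixed number $N\ge 13$ of robots, it is undecidable whether the optimal cycle time of a given positive pure braid equals a given integer. It follows that some patterns have no optimal periodic schedule, and that cycle times are not always rational numbers with computably bounded denominators. The proof shows that a team working close to its capacity can be made to simulate a tiling of the plane.

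## I. Introduction

Braids have become a common language for multi-robot coordination. They have been used to prescribe interactions in a shared space [1], to let agents in a crowd agree on who passes whom [2], to enumerate topologically distinct plans [3], and as references for distributed predictive control [4]. In tasks such as patrolling or stirring [5], one pattern is repeated for as long as the team operates.

In the framework of Diaz-Mercado and Egerstedt [1], a braid is executed in steps, and generators whose indices are at least two apart may share a step. Their *mixing limit* bounds the number of steps that fit into a given region and time. To use it, a designer needs to know how many steps the desired pattern requires. That number is not read off the input string, because an equivalent string may be faster and consecutive repetitions may be blended together. The relevant quantity is the *cycle time* $\tau(\beta)$, the least long-run number of steps per repetition of a pattern $\beta$. A budget of $M$ steps allows about $M/\tau(\beta)$ repetitions.

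We show that the cycle time cannot be determined algorithmically, already for thirteen robots and for patterns in which all crossings have the same sign. The obstruction is not the cost of a search. The fastest schedule for any fixed number of repetitions can be found by enumeration, but no algorithm decides where these optima lead.

The reason is that a braid leaves some freedom in when twisting takes place. In our patterns, two groups of three robots must accumulate a large amount of internal twisting, while other robots circulate through them. To keep up, the groups must use every opportunity to cross. The surrounding traffic dictates most of these crossings, and the groups must later undo what they were forced to do. Each group thus acts as a stack. One robot that serves both groups couples the two stacks.

The paper is organized as follows. Section II reviews earlier work and states the result. Section III constructs the patterns and their intended schedules. Section IV proves that every nearly optimal schedule is essentially an intended one. Section V encodes the domino problem and completes the proof.

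## II. Braids and Scheduling

Grouping commuting generators into steps is Restriction 1 of [1], and it is also used in [4]. Smith and Dunn [6] define the "topological time" of a braid through simultaneous swaps, in order to normalize its entropy.

For the number of individual crossings, Paterson and Razborov [7] proved that recognizing shortest words is co-NP-complete when the number of strands is part of the input. Berger [8] solved the case of three strands. For long-run costs, the familiar results are positive. Translation lengths are rational with bounded denominators in hyperbolic groups [9]. The same holds in braid groups with the Garside generators, where they can also be computed [10].

Undecidable problems about braids are known, such as membership in a given subgroup or subsemigroup [11], [12]. They rest on the presence of a product of two free groups, an idea that goes back to Mihailova [13]. In those problems the allowed operations are part of the input and can encode a machine directly. Here the operations are fixed, and the machine has to be enforced by timing alone. We borrow from [7] the idea of constraining some strands by letting others weave through them. Scanning a tiling row by row with two stacks is folklore.

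### A. Planar Braids

The robots occupy $N$ lanes. The generator $\sigma_i$ of the braid group $B_N$ exchanges lanes $i$ and $i+1$, with the robot that moves right passing over the other. We use three standard facts [14].

- The signed number of crossings between two given strands depends only on the braid.
- Deleting the same strands from equivalent words gives equivalent words.
- The rule $\sigma_1,\sigma_3\mapsto\sigma_2$, $\sigma_2\mapsto\sigma_1$ defines a homomorphism $B_4\to B_3$, which we call *folding*.

**Definition II.1 (Schedule).** A *step* is a product of generators $\sigma_i^{\pm1}$ whose indices are pairwise at least two apart. A *schedule* for $\beta$ is a sequence of steps with product $\beta$. The least number of steps in such a schedule is $\|\beta\|$. ⋄

**Definition II.2 (Cycle Time).** The *cycle time* of $\beta$ is
$$\tau(\beta)=\lim_{k\to\infty}\frac{\|\beta^k\|}{k}=\inf_k\frac{\|\beta^k\|}{k}.$$
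An *optimal periodic schedule* is a sequence of exactly $k\tau(\beta)$ steps, for some $k\ge1$, whose product is conjugate to $\beta^k$. ⋄

Thus $\tau$ is the translation length in $B_N$ for the generating set of all steps.

**Theorem 1.** *Fix $N\ge13$. No algorithm decides, given a positive word for a pure braid $\beta\in B_N$ and an integer $T$, whether $\tau(\beta)=T$.*

**Corollary 1.** *Fix $N\ge 13$. Some positive pure braid in $B_N$ has no optimal periodic schedule. Moreover, there is no computable function $D$ such that every $\tau(\beta)$ is rational with denominator at most $D(\beta)$.*

Deleting strands from a schedule leaves a schedule. Adding idle strands therefore does not change $\|\beta\|$, and it suffices to treat $N=13$.

### B. A Geometric Interpretation

Write $s_1,s_2$ for the generators of $B_3$, and put $\Delta=s_1s_2s_1$. Let $G=B_3/\langle\Delta^2\rangle\cong PSL_2(\mathbb Z)$ and
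$$X=s_2^{-1},\qquad Y=s_1 .$$
The elements of $G$ correspond bijectively to the oriented edges of the planar trivalent tree. Right multiplication by $X$ or $Y$ advances an edge by a left or a right turn, and $\Delta$ reverses it. A positive word in $X,Y$ is therefore a geodesic. The reverse of the geodesic $g$ reads
$$\bar g=\Delta g^{-1}\Delta^{-1},$$
which is $g$ written backwards with $X$ and $Y$ exchanged.

The elements with exponent sum divisible by six form the commutator subgroup $F$ of $G$, which is free. We use the word
$$Z=Y^{202}X^{202}\in F,\qquad \bar Z=Z .$$

**Lemma 1.** *For $g\in F$, reducing the path $Z^ngZ^n$ affects only $O(|g|+1)$ edges around $g$, uniformly in $n$.*

*Proof:* Suppose that the axes of $Z$ and $gZg^{-1}$ overlap in opposite directions along more than 405 edges. Then $gZg^{-1}Z$ fixes an oriented edge, so $Z$ is conjugate to its inverse in $F$. This is impossible in a free group. Hence the two powers of $Z$ overlap along a bounded segment, if at all, and that segment starts within $O(|g|+1)$ edges of $g$. ∎

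## III. Executing Braids on Thirteen Lanes

### A. The Team

From left to right, the robots are
$$P',\ P,\ L,\ \underbrace{\bullet\ \bullet\ \bullet}_{\text{left team}},\ S,\ \underbrace{\bullet\ \bullet\ \bullet}_{\text{right team}},\ R,\ Q,\ Q'.$$
We call $L,R$ the *drivers*, $P,Q$ the *pacers*, $S$ the *shuttle*, and the team members *tokens*. We describe the left side. The right side is obtained by $\sigma_i\mapsto\sigma_{13-i}$.

The current positions within a team are numbered $1,2,3$, starting from its driver. A crossing of two tokens of the team is a *letter*, $s_1^{\pm1}$ or $s_2^{\pm1}$. A step contains at most one letter of each team.

An *orbit* of $L$ is $\sigma_3\sigma_4\sigma_5\sigma_5\sigma_4\sigma_3$ and takes six steps. It crosses the positions $1,2,3,3,2,1$. An orbit of the shuttle crosses the positions $3,2,1,1,2,3$. Between orbits, $L$ twists with $P$, performing $\sigma_2$ at every step. During orbits, $P$ performs $\sigma_1$ with $P'$ at every step. Drivers and pacers are therefore never idle.

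A *tick* is two steps. The middle tick of a driver's orbit is a *turn*. The time from one turn to the next is a *gap*. In a gap of $\ell\ge3$ ticks the driver makes $\ell-3$ full twists with its pacer.

The $w=2\ell-2$ steps strictly between two turns form a *window*. The driver crosses position 2 in steps $1$ and $w$ of the window, and position 1 in steps $2$ and $w-1$. Gaps of length $4,5,6$ are *loaded*, meaning that the shuttle makes one orbit of the team in their window. All other gaps are *empty*.

### B. Regular Schedules

In a *regular* schedule the robots move as just described, and each team performs a positive letter whenever it can. Each turn carries $s_1s_1$. We assign one of these two letters to each adjacent gap, so the *output* of a gap is $s_1(\text{letters of its window})s_1$. Table I lists the options we use. Its last column follows from $s_1s_2^2s_1=\Delta^2s_2^{-2}$.

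**Table I. Gaps and their outputs.**

| Gap | Shuttle crosses in steps | Letters of the window | Output in $G$ |
|---|---|---|---|
| 3 | none | $s_2s_2$ | $XX$ |
| 4 | 1–6 | $s_2s_2$ | $XX$ |
| 5, early | 1–6 | $s_2s_2s_1s_2$ | $XY$ |
| 5, late | 3–8 | $s_2s_1s_2s_2$ | $YX$ |
| 5, slow | 1–3 and 6–8 | $s_2s_1s_1s_2$ | $1$ |
| 6 | 3–8 | $s_2s_1s_2s_2s_1s_2$ | $YY$ |
| $\ell>6$ | none | $s_2us_2$, any positive $u$ of length $2\ell-6$ | variable |

The braids $\Delta^2s_i^{-1}$ and $\Delta^2s_i^{-2}$ are positive, and $\Delta^2$ is central. This gives the following rule.

**(R)** A gap $\ell>6$ can output a word $W$ of exponent sum $2\ell-2-6h$, where $h$ is an integer, if the negative letters of $W$ form at most $h-4$ factors $s_i^{-1}$ or $s_i^{-2}$.

### C. Cells and Programs

A *cell* is a list of gaps for each side, with equal total durations. The right list starts three ticks after the left list. In Table II, exponents denote repetition.

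**Table II. Cells.**

| Cell | Gaps |
|---|---|
| hard | $5,6^{100},5,3^{100}$ |
| soft | $5,6^{100},5,300$ |
| long | $5,6^{100},5,3^{103}$ on both sides |
| test | $5,6^{100},5,3^{99},5,3$ on both sides |
| marker | left: $3^2,4^{299},3,900$; right: $4,3^{398},4,3,900$ |

An ordinary cell may be hard on one side and soft on the other. Count ticks so that the first left turn of the cell is tick $0$. The shuttle moves as follows.

*The block $5,6^{100},5$.* Its 204 windows $W_1,W_2,\dots$ alternate between left and right. They occupy the ticks
$$
\begin{aligned}
W_i&=[3i-2,\,3i+1] &&(i=1,2),\\
W_i&=[3i-3,\,3i+1] &&(3\le i\le202),\\
W_i&=[3i-3,\,3i] &&(i=203,204).
\end{aligned}\tag{1}
$$
The $i$th orbit takes ticks $3i-2$ to $3i$. On each side the first 5-gap is early and the second is late, so the block outputs $XY^{202}X$.

*The last 5-gaps of a test.* The left and right windows have four ticks each and share exactly one tick. Either the left gap is early and the right gap is slow, or the left gap is slow and the right gap is late. The side that is not slow is called *passive*.

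*The marker.* The left 4-windows span the ticks $[7,1201]$. The two right 4-windows are $[4,6]$ and $[1202,1204]$.

The *output* of a cell on one side is $X^{-1}gX$, where $g$ is the product of the outputs of its gaps. Define the *defects*
$$d_0=X^6,\qquad d_L=X^{-2}YX^3,\qquad d_R=X^{-3}YX^4 .$$

**Lemma 2.** *A hard cell outputs $Z$ and a long cell outputs $Zd_0$. A test outputs $Z$ on its slow side, and $Zd_L$ or $Zd_R$ on its passive side according as that side is left or right. The marker can output $Z$ on both sides. A soft cell can output any of $1$, $Z$, $Z\bar d_0$, $Z\bar d_L$, $Z\bar d_R$.*

*Proof:* The claims about hard, long and test cells follow from Table I.

For a soft cell, the 300-gap must output $(XY^{202}X)^{-1}$, or $X^{200}$, or $X^{201}\bar dX^{-1}$ for a defect $d$. In (R) we have $h\in\{132,133\}$, and there are at most 104 negative factors.

For the marker, the 900-gap must output $X^{-604}XY^{202}X^{201}$ on the left and $X^{-802}XY^{202}X^{201}$ on the right. Here $h=199$ and $h=166$, and there are at most 102 negative factors. ∎

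A *program* is a cyclic list of cells that contains exactly one marker and at least one cell that is hard on both sides. Let $T$ be its duration in steps. We start the period between two orbits inside the block $3^{100}$ of such a cell. At that moment every robot other than the tokens is in its initial lane.

Let $\beta_0$ be the product of one period of a regular schedule with all letters removed. It does not depend on the choices made, since these only delay crossings of the shuttle. The number of letters in a cell is also independent of the choices, and by Lemma 2 it is divisible by six. Let the teams perform $6h_L$ and $6h_R$ letters per period. The pattern of the program is the positive pure braid
$$\beta=\beta_0\,(\sigma_4\sigma_5\sigma_4)^{2h_L}(\sigma_9\sigma_8\sigma_9)^{2h_R}. \tag{2}$$

In $\beta_0$, every passage of a driver or of the shuttle goes over a whole team or under a whole team. Adjacent tokens therefore bound a ribbon that no other strand pierces, and letters slide along these ribbons. We obtain the following.

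**Lemma 3.** *The product of $k$ periods of a regular schedule is $\beta_0^k$ times the words spelled by the two teams. These three factors commute.* ∎

## IV. Nearly Optimal Schedules

Fix a program. In this section, implied constants depend only on the program.

The signed number of crossings of $L$ with $P$ and the left tokens is $T$ per period. So is the signed number of crossings of $P$ with $P'$ and $L$. The same holds on the right. Hence $\tau(\beta)\ge T$.

Consider an arbitrary schedule for $\beta^k$ with $kT+e$ steps. A step is a *fault* unless each of $P,L,R,Q$ crosses one of the partners just listed, with positive sign. There are at most $4e$ faults.

**Theorem 2.** *All but $O(e+1)$ steps of the schedule lie in $O(e+1)$ disjoint time intervals, called* runs, *with the following properties. In a run, the two teams spell the outputs of consecutive cells of the program, up to bounded words at the ends. Moreover:*

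1. *hard and long cells have the outputs given in Lemma 2;*
2. *every cell has an output in $F$ whose length is bounded by an absolute constant;*
3. *every test outputs $Zd_L$ on the left or $Zd_R$ on the right.*

Even a single fault can change the topology of everything that follows. We therefore begin with a lemma that tolerates faults.

### A. The Route of a Driver

Consider strands $P$, $L$ and a set $K$ of $n\ge1$ further strands, in this order. Put $A=\sigma_1^2$ and $O=\sigma_2\cdots\sigma_{n+1}\sigma_{n+1}\cdots\sigma_2$. Let $\alpha$ be a cyclic rotation of
$$AO^{j_1}\cdots AO^{j_p},\qquad p\ge 1,\quad j_i\ge0,\quad \max_i j_i\ge2,$$
multiplied by a pure braid of $K$.

An *excursion* is the part of a word between two consecutive $P$–$L$ crossings. It has *type $j$* if it equals $j$ positive loops of $L$ around $K$, followed by a braid of $K$. A crossing is *bad* if it is a negative $P$–$L$ crossing, or a crossing of $P$ with $K$.

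**Lemma 4.** *Let a word for $\alpha^k$ have at most $f$ bad crossings. Then all but $O(f+1)$ of its $P$–$L$ crossings lie in at most $f+1$ disjoint subwords without bad crossings, each with the following property. The set $K$ lies on one side of $P$, and the successive excursions to that side have types $j_i,j_{i+1},\dots$ in cyclic order.*

*Proof:* Let $\Sigma$ be the plane punctured at the initial positions of $P$ and $K$, with a complete hyperbolic metric of finite area. We use standard facts on geodesic representatives [15].

Extend the motion of $P\cup K$ to an isotopy of the plane, and pull the motion of $L$ back to $\Sigma$. Since the word represents $\alpha^k$, the isotopy can be chosen to end at a homeomorphism supported in a disk around $K$. Then $L$ traces a loop homotopic to $\gamma^k$. Here $\gamma$ is conjugate to $xy^{j_1}\cdots xy^{j_p}$, where $x$ encircles $P$ and $y$ encircles $K$. This class is not peripheral. Parametrize its axis $\Gamma\subset\mathbb H^2$ so that $\gamma$ translates by one.

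*Measuring progress.* The vertical ray above $P$ pulls back to an arc $\rho$ from $P$ to $\infty$. Its isotopy class is $\rho_0$ at the beginning and at the end. The class changes only at a crossing of $P$ with $K$, where $\rho$ is replaced by a disjoint arc.

The lifts of $\rho$ have a dual tree, whose edges are oriented by the sign of a crossing. The lifted position of $L$ determines a vertex. It moves along one edge whenever $L$ passes over $P$.

The regions met by $\Gamma$ form a line in the tree. Each meets $\Gamma$ in a segment of length at most one, since $\gamma$ has algebraic intersection $p>0$ with $\rho$. Let $\phi$ be the midpoint of the segment that belongs to the vertex of this line nearest to $L$.

In total, $\phi$ increases by $k$. A move along an edge changes $\phi$ by at most one, and only if the edge is on the line. When $\rho$ is replaced, the old and new regions of $L$ have intersecting closures. So do their segments, and $\phi$ again changes by at most one.

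*Arcs other than $\rho_0$.* We claim that if $\rho\ne\rho_0$, every period of $\Gamma$ crosses a lift of $\rho$ negatively. For $n=1$ there is no such arc. For $n\ge2$, the geodesic of $\gamma$ lies in the pair of pants bounded by $P$, $\infty$ and the geodesic around $K$. The only simple arc from $P$ to $\infty$ in these pants is $\rho_0$, so $\rho$ begins with an arc from $P$ to the geodesic boundary.

That arc counts the letters $x^{\pm1}$ in the basis $x$, $z=xy$. Since $\gamma$ contains $y^2=x^{-1}zx^{-1}z$ and no $z^{-1}$, its cyclically reduced form contains $x^{-1}$. This proves the claim.

*Counting.* Cut the word at its bad crossings. In each piece, $\rho$ is constant and $L$ follows a positively directed path in the tree. That path is geodesic, so it meets the line in one segment.

If $\rho\ne\rho_0$, the claim shows that $\phi$ increases by at most two in the piece. If $\rho=\rho_0$, the line has $p$ edges per period, all positive. Then $\phi$ increases by at most $q/p+1$, where $q$ is the number of these edges traversed.

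Summing over the pieces gives $\sum q\ge kp-O(f+1)$. But $L$ passes over $P$ positively at most $kp+f$ times. So all but $O(f+1)$ passages follow the line, in pieces with $\rho=\rho_0$.

The same argument applies to the ray below $P$. Passages over and under $P$ alternate. After discarding $O(f+1)$ crossings, we may therefore assume that both rays have class $\rho_0$. They then bound a region without punctures, so $K$ lies on one side of $P$.

Between consecutive edges of the line, the path of $L$ is homotopic, in $\Sigma$ cut along $\rho_0$, to the corresponding piece of $\gamma$. That piece is parallel to the boundary and makes $j_i$ loops around $K$. The isotopy preserves this description, so the excursion has type $j_i$. ∎

**Lemma 5.** *Suppose that $L$ crosses a token positively at every step of an excursion of type $j$ around three tokens. Then it performs $j$ consecutive orbits.*

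*Proof:* Let $\Theta$ be the graph whose vertices $0,\dots,3$ are the possible places of $L$ among the tokens. For each position $i$ it has two edges: $u_i$ from $i-1$ to $i$, passing over, and $v_i$ from $i$ to $i-1$, passing under. At step $t$, $L$ follows an edge $e_t$ in its forward direction.

A simultaneous letter acts on paths in $\Theta$ by a homotopy equivalence. It can occur only when $e_t$ is at position 1 or 3, and it is supported on the other two positions. It sends nontrivial subpaths in its support to nontrivial subpaths. It therefore preserves all edges of a reduced path that lie at the position of $e_t$.

Express the past and the future of $L$ as reduced paths in the frame reached after step $t$. Two forward edges are never inverse to each other. By induction on $t$, the past therefore ends with $e_t$. By backward induction, the future begins with $e_{t+1}$.

Their concatenation is thus reduced. It represents the whole loop $(u_1u_2u_3v_3v_2v_1)^j$, which every letter fixes. So $e_te_{t+1}$ is a subword of this loop for every $t$. ∎

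### B. Timing

**Lemma 6.** *All but $O(e+1)$ steps lie in $O(e+1)$ fault-free intervals with the following properties. The drivers follow the program, with the prescribed delay of three ticks between them. In every loaded window, the shuttle crosses each token of that team at least twice.*

*Proof: Drivers.* Apply Lemma 4 to $P$, $L$ and the left team, and cut the resulting subwords at faults. Since $L$ is never idle, Lemma 5 shows that it follows its gap list up to a time shift. Each cycle of the list takes $T$ steps, so these intervals cover all but $O(e+1)$ steps. The picture may be reversed from left to right. This is harmless, since positions are counted from the driver. The same argument applies to $R$.

*Loads.* Fix a left token $t$, keep the strands $P,L,t,S$, and fold. The three pairs of strands in the image correspond to the three pairings
$$\{Lt,\,PS\},\qquad\{PL,\,tS\},\qquad\{Pt,\,LS\}.$$
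Let these play the roles of $P$–$L$, $L$–$K$ and $P$–$K$ in Lemma 4, with $n=1$. Every bad crossing then comes from a fault. The image of $\beta$ has exponents $j_i=p_i+k_i$. Here $p_i=\ell_i-3$ for the $i$th gap, and $k_i$ is $1$ if that gap is loaded and $0$ otherwise.

In the actual schedule, let $2k_i'$ be the signed number of $t$–$S$ crossings in this gap. The shuttle never crosses a driver or a pacer, so it can cross $t$ only within the window. Hence $k_i'\le p_i+2$.

By Lemma 4, after discarding $O(e+1)$ more steps, the sequence $p_i+k_i'$ is a cyclic shift of $p_i+k_i$. The latter contains the value $897$ once per period. Every gap other than the 900-gap has $p_i\le297$, and so $p_i+k_i'\le596$. The shift is therefore zero, and $k_i'=k_i$.

Do this for all six tokens. Since the shuttle crosses both teams, it lies on the team's side of each driver, and all tokens lie between the two pacers.

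*Delay.* Keep only intervals of more than $3T$ steps. The left 4-windows of the marker span 1195 ticks. In this span the shuttle is occupied on the left in at least six of any ten consecutive steps. No loaded right window fits inside the span, because such a window has at most ten steps and needs six.

The span is therefore covered by two consecutive loaded right windows and the time between them. Apart from the two 4-windows of the marker, such a stretch has at most 914 ticks. So the span lies at those two windows.

All steps of these two windows are used on the right, while the first and last steps of the span are used on the left. The span must therefore fit into the 1195 ticks between them. This fixes the delay. ∎

### C. Windows

We now work inside the intervals of Lemma 6. The *depth* of the shuttle in a team is the number of tokens it has passed. Its depth is zero at the start and at the end of each window.

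Steps $1$ and $w$ of a window cannot contain a letter. Call any other step of the window *lost* if it contains no letter.

**Lemma 7.** *A loaded window has at least two lost steps. If it has exactly two, the following hold.*

1. *If the shuttle crosses position 2, then either it crosses positions 2 and 3 in steps $w-1$ and $w$, or it crosses no token of the team in those steps.*
2. *If $w=8$, it crosses tokens of the team in both of the last two steps or in neither.*
3. *If its crossings with the team are six consecutive steps, they form an orbit.*

*Proof:* Suppose that the shuttle crosses position 2. It then does so at least twice, and each such step is lost. If no other step is lost, step $w-1$ is either one of these crossings or carries a letter.

In the first case, the shuttle must leave in step $w$. In the second case, the letter is $s_2^{\pm1}$, because the driver occupies position 1. The shuttle is then not at depth one and crosses no token in that step. It cannot be deeper, since it must leave by step $w$. So it is outside and stays there. This proves 1).

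Suppose instead that it never crosses position 2. It then makes visits to depth one, each involving a single token. It must visit three tokens, with a letter $s_2^{\pm1}$ between visits to different tokens. This spans at least eight steps, so $w\ge 8$. A visit that includes step $2$ or step $w-1$ loses that step.

For $w=8$, both steps are lost and the shuttle uses both of the last two steps. This completes 2).

For $w=10$, suppose that one of these two steps is not lost. Then the other is lost, and the visits take exactly two steps each, separated by single letters. For the three tokens to be distinct, exactly one letter must occur during the middle visit. That loses a second step.

For 3), suppose that the shuttle never crosses position 1 in its six steps. Then no $s_2^{\pm1}$ occurs, so the token in position 3 is crossed in the first and last steps. The other four steps all cross position 2, with no letter between them. One token is thus never crossed, a contradiction. So the shuttle reaches depth three, and its walk is an orbit. ∎

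*Proof of Theorem 2:* By Lemma 7, no period has more letters than a regular one. The signed totals must be $6h_Lk$ and $6h_Rk$, and only $O(e+1)$ steps lie outside our intervals. Hence all but $O(e+1)$ periods have the maximal number of letters in every turn and window, and all those letters are positive. Removing the other periods leaves the runs.

Each cell in a run has as many letters as in a regular schedule, which gives 2). A 3-gap has the letters of Table I. So does a loaded gap in which the shuttle's orbit has the timing listed there.

For 1), we must determine the shuttle's motion in the block (1). The block requires $204\cdot6$ crossings in 612 ticks. Every step is therefore one of the required crossings, and each window has exactly six. We show by induction that $W_i$ uses the ticks $3i-2$ to $3i$.

Earlier windows use all ticks up to $3i-3$. No later window starts before tick $3i$. So ticks $3i-2$ and $3i-1$ are used by $W_i$. These four consecutive crossings include position 2, since otherwise one token would be crossed four times.

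If $i=1$, tick $3i$ belongs to no other window. If $i\ge203$, tick $3i+1$ is not in $W_i$. In both cases the induction step is complete.

In the remaining cases, Lemma 7 leaves one alternative: the shuttle waits at depth two during tick $3i$ and leaves during tick $3i+1$. It must then cross a token of the other team in the first step of tick $3i$.

But the other driver turns in tick $3i-1$. In the middle of that turn it separates its own team from the shuttle's current team. In the next step its nearest token crosses only the driver. So the teams are still separated when tick $3i$ begins, and a shuttle at depth two has no neighbor from the other team. This is a contradiction, and 1) follows from Lemma 7.

For 3), consider the two 5-windows of a test that share a tick. By Lemma 7, the left window uses both steps of this tick or neither. If it uses neither, its crossings fill steps 1–6 and it is early. If it uses both, the right crossings fill steps 3–8 of their window and that gap is late. ∎

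## V. Implementing Tilings

### A. The Program

Color the edges of $\mathbb Z^2$ as follows. The edge from $(a,b)$ to $(a+1,b)$ has color $0$ for even $a$ and color $2$ for odd $a$. The edge from $(a,b)$ to $(a,b+1)$ has color $1$ for even $b$ and color $3$ for odd $b$. A vertex is odd or even according to the parity of $a-b$.

An *instance* consists of an integer $r$ and sets $\mathcal F_0,\dots,\mathcal F_3\subset\{1,\dots,r\}^2$. A *solution* assigns values in $\{1,\dots,r\}$ to the vertices so that, on each edge of color $q$, the pair (value at the odd end, value at the even end) is not in $\mathcal F_q$.

It is undecidable whether a finite set of Wang tiles can tile the plane [16]. This problem reduces to solvability of instances. Use values (tile, $\epsilon$, $\eta$) with bits $\epsilon,\eta$. On horizontal edges, require $\epsilon$ to change and $\eta$ to agree. On color $0$, require the tile with $\epsilon=0$ to fit west of the other tile. On color $2$, require this of the tile with $\epsilon=1$. Treat vertical edges similarly. Solutions are then tilings, up to reflections of the coordinates.

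Given an instance, we build a program with $4m$ cells, indexed modulo $4m$. The cells from $qm$ to $(q+1)m-1$ form *quadrant* $q$.

Number the following items $1,\dots,n$: two long cells, the marker, and one test for each $q$ and each pair in $\mathcal F_q$. Item $i$ is placed at
$$x_i=q_im+5^iD,$$
where $q_i=q$ for a test and $q_i=0$ otherwise. The integers $s$, $D$ and $m$ are fixed below.

Put $c=0$ on the left and $c=2m$ on the right. On each side, the following cells are soft, and all remaining cells are hard.

- *Absorbers.* For a long cell $i$, these are at $c-x_i+vs$ for all $v\in\{1,\dots,r\}$. For a test $i$ of the pair $(v_L,v_R)$, they are at $c-x_i+vs$ for all $v\neq v_L$ on the left and all $v\ne v_R$ on the right.
- *Resets.* These are blocks of $rs$ cells. They start at $0$ and $2m$ on the left, and at $m$ and $3m$ on the right.

The resets divide each side into *zones* of two quadrants. Soft cells, tests and the marker are called *wild*. A *cluster* is a reset or a single non-hard cell outside the resets. Let $\nu$ be the number of single-cell clusters per period, counted on both sides. It depends only on the instance.

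By Lemma 1, there is an absolute constant $C\ge1$ with the following property. A cluster of $b$ cells, with outputs as in Theorem 2 and enough hard cells around it, alters the reduced path only within $Cb$ cells of itself. It also displaces the cell index, relative to distance along the path, by at most $Cb$ cells. Take
$$s=100C\nu,\qquad D=1000Crs,\qquad m=5^{n+2}D .$$
The clusters are then far enough apart for this property to apply to each one separately. Let $\beta$ and $T$ be given by (2). They are computable from the instance.

The geometric picture is as follows. The edges between two adjacent diagonals $a-b=\text{const}$ form a staircase. Traversed alternately upwards and downwards, all staircases read the colors $0,1,2,3$ cyclically. A quadrant represents an edge, a left zone represents an odd vertex, and a right zone represents an even vertex. Where two staircases meet, colors $q$ and $3-q$ are opposite at an odd vertex, and colors $q$ and $1-q$ at an even vertex. These are the pairings given by $x\mapsto c-x$.

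### B. From a Solution to a Schedule

**Lemma 8.** *If the instance has a solution, then $\tau(\beta)=T$.*

*Proof:* Let $k=2b^2$, and divide $k$ periods into $2b$ *rows* of $b$ periods. Let the rows follow consecutive staircases, alternately up and down, over the same range of heights up to a bounded error. Each zone receives the value of its vertex.

At a test of $(v_L,v_R)$, the left value differs from $v_L$ or the right value differs from $v_R$. Make one such side passive. Let the marker output $Z$.

Consider two consecutive rows that share a diagonal, on the side belonging to that diagonal. At a vertex of value $v$, align the end of cell $x$ in one row with the end of cell $c-x+vs$ in the other. Every defect $d$ is then aligned with an absorber, which we let output $Z\bar d$.

When the value changes from $v$ to $v'$, one of the two rows lets $|v-v'|s$ cells of its reset output $1$. Which row does so depends on the sign of $v'-v$. This restores the alignment. All other soft cells output $Z$. Lemma 2 permits all these choices.

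Up to bounded words at the ends, the two rows spell some $g$ and $\bar g=\Delta g^{-1}\Delta^{-1}$. Inserting a bounded number of steps at the ends of the rows makes their product trivial in $G$. The first and last rows are unpaired on one side, and can be undone in $O(b)$ steps.

Each team has now spelled a power of $\Delta^2$. Its exponent differs from the one required by $\beta^k$ by $O(b)$, which another $O(b)$ steps correct. By Lemma 3,
$$\|\beta^k\|\le kT+O(\sqrt k).$$
Together with $\tau(\beta)\ge T$, this proves the lemma. ∎

### C. From a Schedule to a Solution

**Lemma 9.** *If $\tau(\beta)=T$, then the instance has a solution.*

*Proof:* Take schedules for $\beta^k$ with $e=o(k)$, and apply Theorem 2.

*Facing.* Each team spells a central braid, so its path in the trivalent tree is closed. Reduce the path of each run, trimming a bounded part at its ends. The closed path becomes a concatenation of $O(e+1)$ geodesics, of which only $O(e+1)$ edges lie outside the runs.

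Now cancel these geodesics from left to right. Each new geodesic cancels a terminal part of what remains, and the cancellation stops inside at most one earlier piece. The path therefore splits into $O(e+1)$ pairs of subpaths that traverse the same segment in opposite directions. Corresponding points are said to *face* each other.

Call a period *good* if, on both sides, it lies several periods away from the ends of such a subpath. All but $O(e+1)$ periods are good.

Fix a side. If cell coordinates $x$ and $y$ face each other, call $x+y$ the *offset*. The offset is constant while both paths pass through unaltered hard cells. It changes by at most $Cb$ when either path passes a cluster of $b$ cells.

*Alignment.* Hard and long cells contain only runs of exactly 202 letters $Y$, and no isolated $X$. A long cell contains $X^{208}$, which must face $Y^{208}$. It therefore faces the part of the path altered by a wild cluster.

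Modulo $m$, and up to an error of $2Crs$, these parts lie at positions in
$$\mathcal W=\{0\}\cup\{5^lD:\ 3\le l\le n\}\cup\{-5^lD:\ 1\le l\le n\}.$$
Let the two long cells of a good period face the positions $w_1,w_2\in\mathcal W$. Their offsets differ by at most $9Crs$. The total error is less than $D$, so
$$5D+w_1=25D+w_2 .$$
Each power of five occurs here with a coefficient of absolute value at most three, so all coefficients vanish. Since $5D\notin\mathcal W$, this forces $w_1=-5D$.

Thus the first long cell faces one of its own absorbers. The offset there is within $2C$ of $c+vs$ modulo $4m$, for a unique $v\in\{1,\dots,r\}$. Consequently quadrants face each other according to $x\mapsto c-x$, and zones face zones.

Exactly one zone in each facing pair contains the first long cell. Give both zones the value $v$ read there. Between the resets the offset varies by at most $2C\nu$. At every test in the two zones, it is therefore within $s/10$ of $c+vs$.

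*Tests.* Consider a test $i$ of $(v_L,v_R)$ in a good period. By Theorem 2, it has its defect on at least one side, say the left. This defect contains an isolated $Y$. The surrounding cells are hard, so the isolated $Y$ survives reduction and must face an isolated $X$.

If the left value were $v_L$, the facing point would be within $s/5$ of $c-x_i+v_Ls$. There is no absorber at that position, and all other clusters are too far away. So the left value is not $v_L$. The argument on the right is the same. Hence the two values of a good quadrant of color $q$ never form a pair in $\mathcal F_q$.

*Unfolding.* Fix $b$. Start from $4b$ consecutive quadrants, and apply left facing and right facing alternately, $b$ times. Both maps are injective and reverse the order of consecutive quadrants. So only $O(b^2(e+1))$ starting points lead to a quadrant that is not good.

For large $k$, some starting point avoids all such quadrants. The resulting rows fit together as consecutive staircases. Facing zones have equal values, so we obtain a valid assignment on a rectangle with diagonal sides whose lengths are of order $b$. Since $b$ is arbitrary, compactness gives a solution on $\mathbb Z^2$. ∎

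*Proof of Theorem 1:* By Lemmas 8 and 9, the computable pair $(\beta,T)$ satisfies $\tau(\beta)=T$ exactly when the instance has a solution. The latter is undecidable. ∎

*Proof of Corollary 1:* Unsolvable instances can be recognized by a finite search, by compactness. Hence solvable instances cannot be enumerated. Recall that $\tau(\beta)\ge T$ for all our patterns, and that $\|\cdot\|$ is computable.

If every pattern had an optimal periodic schedule, then $\tau(\beta)=T$ would be equivalent to $\|g\beta^kg^{-1}\|\le kT$ for some $g$ and $k$. If a computable denominator bound $D(\beta)$ existed, it would be equivalent to $\|\beta^k\|<k\,(T+1/D(\beta))$ for some $k$. Either condition would enumerate the solvable instances. ∎

## VI. Conclusion

We have shown that the optimal long-run execution of a braid pattern in parallel steps is undecidable for every fixed team of at least thirteen robots. No planner in this model can always determine the best sustainable cycle time, and periodic schedules do not always attain it. The difficulty comes from the limit of one interaction per robot per step, which couples parts of a braid that are topologically independent.

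The theorem concerns exact cycle times in the discrete step model. It does not settle whether $\tau$ can be approximated to any requested precision. It also leaves open the corresponding question for disks moving continuously under a speed limit, and the smallest team for which undecidability occurs.
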